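\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{A short proof of corrected necessary conditions\\ for universal tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Yi, Wang and Manchester on the necessity of control contraction metrics for universal tracking. Suppose that one smooth, quadratically bounded incremental Lyapunov function serves all target trajectories. Rescaling its decay estimate gives, in a few lines, a single inequality from which the necessary conditions can be read off. For exponential tracking we obtain the contraction condition, with the original constants, and detectability of the differential dynamics. The Killing equations follow if the differential feedback gain is sublinear in the target input. For asymptotic tracking the contraction condition holds in non-strict form. The theorem as printed claims more than this in three respects, and we show by examples that each of the three claims is false.
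\end{abstract}

\noindent\textsc{Index terms---} nonlinear systems, tracking, control contraction metrics.

\section{Introduction}
\label{sec:1}

A control system achieves universal tracking when each of its feasible trajectories can be stabilized by feedback. Contraction analysis \cite{LOHSLO,FORSEP} suits this problem because it compares neighboring solutions without singling out any of them. Manchester and Slotine \cite{MANSLO} showed that a control contraction metric (CCM) suffices for universal exponential tracking. Yi, Wang and Manchester \cite[Proposition 1]{YWM} stated a converse: tracking certified by an incremental Lyapunov function \cite{ANG} forces a CCM for which the input vector fields are Killing fields, together with a detectability property.

The only proof of this converse that we know is the one in \cite{YWM}. Following the observer analysis of Sanfelice and Praly \cite[Theorem 2.3]{SANPRA}, it takes the Hessian of the Lyapunov function $V$ as the metric. It expands $\dot V$ to second order, reassembles the resulting third derivatives of $V$ into a derivative of the metric, and then decomposes the feedback in order to eliminate it. Two related results have different hypotheses. In \cite[Proposition 1]{MANSLO} a contraction metric of the closed loop is given from the start. In \cite[Proposition 5]{ANDetal} a metric is constructed from exponential synchronization, under global bounds on derivatives.

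This note makes two contributions.
\begin{itemize}
\item[1)] We give a shorter argument, which passes to infinitesimal displacements \emph{before} differentiating in time and stays on the target trajectory. It needs no expansion of $\dot V$, no identity between third derivatives and no decomposition of the feedback. As in \cite{YWM}, one smooth, quadratically bounded $V$ is assumed to serve all targets.

\item[2)] We show that \cite[Proposition 1]{YWM} is false as printed, so that what we prove is a corrected statement. There are three corrections. Strictness and detectability can fail when tracking is only asymptotic. The Killing equations need a restriction on the feedback, which the original proof uses tacitly. Finally, the detectable system is the differential dynamics, with no transposition. Each correction is forced by an example that rules out every metric, and not just the Hessian of $V$.
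\end{itemize}

The ingredients are known. The choice of metric is that of \cite{SANPRA,YWM}, and deriving the Killing equations from large inputs is the idea of \cite[proof of Proposition 1]{MANSLO}. Transferring a decay estimate from a flow to its linearization is classical and underlies converse contraction theorems, see \cite{ANDetal,WUDUA,KAWBES}. The simplification comes from the order in which these steps are taken.

Section \ref{sec:2} fixes the setting and recalls the published claims. The corrected statement is proved in Section \ref{sec:3} and supplemented in Section \ref{sec:4}. Section \ref{sec:5} contains the counterexamples, and Section \ref{sec:6} concludes.

\medskip
\noindent\textbf{Notations.} Feedback laws are $C^1$ in $(x,t)$, and the system data, Lyapunov functions and metrics are smooth. We write $B_i$ for the $i$th column of $B$ and $e_i$ for the $i$th unit vector. For a vector field $g$ and a symmetric matrix function $M$ with entries $m_{ij}$, we set
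$$
\partial_g M=\sum_j \frac{\partial M}{\partial x_j}g_j,
\qquad
\Lie_g M=\partial_g M+\frac{\partial g}{\partial x}^{\!\top}M+M\frac{\partial g}{\partial x}.
$$

\section{Preliminary}
\label{sec:2}

On an open set $\cale\subset\rea^n$ we study the system
\begin{equation}
\label{eq:NL}
\dot x=f(x)+B(x)u,\qquad u\in\rea^m,
\end{equation}
where $B(x)$ has rank $m<n$. A \emph{target} is a solution $x_d$ of \eqref{eq:NL} driven by a bounded $C^1$ input $u_d$. As in \cite{YWM}, every such input and every initial state in $\cale$ are assumed to give a target that remains in $\cale$ for all $t\ge0$.

The differential dynamics of \eqref{eq:NL} are
\begin{equation}
\label{eq:diff}
\delta\dot x=A(x,u)\,\delta x+B(x)\,\delta u,
\qquad
A(x,u):=\frac{\partial f}{\partial x}+\sum_{i=1}^m u_i\frac{\partial B_i}{\partial x}.
\end{equation}
For any symmetric $M(x)$, the product rule along \eqref{eq:NL}--\eqref{eq:diff} reads
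\begin{equation}
\label{eq:product}
\frac{d}{dt}\big(\delta x^\top M\,\delta x\big)
=\delta x^\top\Big[\Lie_fM+\sum_{i=1}^m u_i\Lie_{B_i}M\Big]\delta x+2\,\delta x^\top MB\,\delta u .
\end{equation}

\begin{definition}
\label{def:V}
A smooth function $V:\cale\times\cale\to\rea$ is an \emph{incremental Lyapunov function of rate $\lambda\ge0$} for $\dot x=F(x,t)$ if there are $a_1,a_2>0$ such that, for all $x,\xi\in\cale$ and $t\ge0$,
\begin{gather}
a_1|x-\xi|^2\le V(x,\xi)\le a_2|x-\xi|^2, \label{eq:bounds}\\
\dot V:=\frac{\partial V}{\partial x}(x,\xi)F(x,t)+\frac{\partial V}{\partial \xi}(x,\xi)F(\xi,t)\le-\lambda V(x,\xi). \label{eq:decay}
\end{gather}
\end{definition}

The incrementally exponentially stable (IES) case of \cite{YWM} is $\lambda>0$.\footnote{We restore a minus sign that is missing in \cite[Definition 2]{YWM}.} In the incrementally asymptotically stable (IAS) case one requires $\dot V<0$ for $x\neq\xi$, which implies \eqref{eq:decay} with $\lambda=0$.

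\medskip
\noindent\textbf{The published claims.} According to \cite[Proposition 1]{YWM}, universal tracking with such a Lyapunov function yields a metric $2a_1I\le M(x)\le2a_2I$ with two properties.
\begin{itemize}
\item[C1)] For all $v\ne0$,
\begin{equation}
\label{eq:ccm}
v^\top MB=0\quad\Longrightarrow\quad v^\top(\Lie_fM)v\le-\lambda\, v^\top Mv,
\end{equation}
with the inequality replaced by $v^\top(\Lie_fM)v<0$ in the IAS case. In addition, the Killing equations hold:
\begin{equation}
\label{eq:killing}
\Lie_{B_i}M=0,\qquad i=1,\dots,m.
\end{equation}
\item[C2)] Along solutions of \eqref{eq:NL}, the system
\begin{equation}
\label{eq:printed}
\dot p=\frac{\partial f}{\partial x}^{\!\top}p,\qquad y_p=(MB)^\top p
\end{equation}
is uniformly zero-state detectable. In particular $y_p\equiv0$ implies $p(t)\to0$, exponentially fast in the IES case.
\end{itemize}

\section{Main Result on Necessary Conditions}
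\label{sec:3}

Universal tracking is formalized as follows.

\begin{assumption}
\label{ass:1}
There are a function $V$ and a number $\lambda\ge0$ such that every target admits a feedback $u=\alpha(x,t)$ whose closed loop $F(x,t):=f(x)+B(x)\alpha(x,t)$ satisfies:
\begin{itemize}
\item[1)] $x_d$ is a solution of $\dot x=F(x,t)$;
\item[2)] $V$ is an incremental Lyapunov function of rate $\lambda$ for $\dot x=F(x,t)$.
\end{itemize}
\end{assumption}

This is implied by \cite[Assumption 1]{YWM}, read as in the proof given there: $V$ is the same for all targets, and points of $\cale$ can be perturbed in every direction. The feedback may depend on the target in any way.

Fix one such feedback for each target. For $(x,u)\in\cale\times\rea^m$, define the \emph{differential gain}
$$
K(x,u):=\frac{\partial\alpha}{\partial x}(x,0),
$$
where $\alpha$ belongs to the target with $x_d(0)=x$ and $u_d\equiv u$. The next condition is used only for the Killing equations.

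\begin{assumption}
\label{ass:2}
For each $x\in\cale$, we have $\|K(x,u)\|/|u|\to0$ as $|u|\to\infty$.
\end{assumption}

\begin{proposition}
\label{prop:main}
Under Assumption \ref{ass:1}, the matrix $M(x):=\frac{\partial^2V}{\partial\xi^2}(x,x)$ satisfies $2a_1I\le M(x)\le2a_2I$ and has the following properties.
\begin{itemize}
\item[(i)] For all $x\in\cale$, $u\in\rea^m$ and $v\in\rea^n$,
$$
v^\top MB=0\quad\Longrightarrow\quad
v^\top\Big[\Lie_fM+\sum_{i=1}^m u_i\Lie_{B_i}M\Big]v\le-\lambda\,v^\top Mv .
$$
The case $u=0$ is \eqref{eq:ccm}.

\item[(ii)] If Assumption \ref{ass:2} also holds, then so do the Killing equations \eqref{eq:killing}.

\item[(iii)] Along any solution of \eqref{eq:NL} in $\cale$ with continuous input, every solution of
\begin{equation}
\label{eq:correct}
\dot p=A(x,u)p,\qquad y_p=(MB)^\top p
\end{equation}
with $y_p\equiv0$ satisfies $|p(t)|\le\sqrt{a_2/a_1}\,e^{-\lambda(t-t_0)/2}|p(t_0)|$ for $t\ge t_0$. For $\lambda>0$ this is uniform exponential zero-state detectability.
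\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:bounds}, the function $V(x,\cdot)$ attains its minimum $0$ at $x$. Hence
\begin{equation}
\label{eq:hess}
2V(x,x+w)=w^\top M(x)w+o(|w|^2),
\end{equation}
and the bounds on $M$ follow from \eqref{eq:bounds}.

Fix $x$, $u$ and $v$, and take the target with $x_d(0)=x$ and $u_d\equiv u$. Let $\xi_r$ be the closed-loop solution starting at $x+rv$, so that $\xi_0=x_d$. By differentiable dependence on initial conditions, $\xi_r$ exists on $[0,1]$ for small $r$, and $\xi_r(t)=x_d(t)+r\,\delta x(t)+o(r)$, where $\delta x$ solves the linearized closed loop with $\delta x(0)=v$. Since $x_d$ solves both the open and the closed loop and $B$ has full rank, $\alpha(x_d(t),t)=u$. This linearization is therefore \eqref{eq:diff} along $(x_d,u)$, with $\delta u(0)=K(x,u)v$.

Integrating \eqref{eq:decay} gives
$$
V\big(x_d(t),\xi_r(t)\big)\le e^{-\lambda t}\,V(x,x+rv).
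$$
Multiply by $2/r^2$ and let $r\to0$ with $t$ fixed. By \eqref{eq:hess},
$$
\delta x(t)^\top M(x_d(t))\,\delta x(t)\le e^{-\lambda t}\,v^\top M(x)v .
$$
The two sides agree at $t=0$, so their right derivatives at $t=0$ are ordered in the same way. By \eqref{eq:product}, this means
\begin{equation}
\label{eq:key}
v^\top\Big[\Lie_fM+\sum_{i=1}^m u_i\Lie_{B_i}M\Big]v+2\,v^\top MB\,K(x,u)v\le-\lambda\,v^\top Mv .
\end{equation}

If $v^\top MB=0$, the term with $K$ vanishes, which proves (i).

For (ii), put $u=se_i$ in \eqref{eq:key}, divide by $|s|$ and let $s\to\pm\infty$. We get $\pm v^\top(\Lie_{B_i}M)v\le0$ for every $v$, so the symmetric matrix $\Lie_{B_i}M$ is zero.

For (iii), apply \eqref{eq:product} with $\delta x=p$ and $\delta u=0$. When $y_p\equiv0$, item (i) gives $\frac{d}{dt}(p^\top Mp)\le-\lambda\,p^\top Mp$. Integrating and using the bounds on $M$ yields the estimate.
\end{proof}

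\begin{remark}
Assumption \ref{ass:2} holds whenever $\alpha=u_d+\alpha_0(x,x_d,t)$ with one function $\alpha_0$ for all targets, because $K$ is then independent of $u$. The proof in \cite{YWM} tacitly works in this situation: it varies $u_d$ while treating $\partial\alpha/\partial x$ as fixed, although the hypothesis there lets the feedback depend on $u_d$. For such feedbacks, Proposition \ref{prop:main} gives the whole of C1 in the IES case, with the published constants.
\end{remark}

\begin{remark}
For $\cale=\rea^n$ and $\lambda>0$, item (i) already says that $M$ is a CCM in the sense of \cite[Theorem 1]{MANSLO}, with any rate below $\lambda/2$. The conclusion of \cite{YWM} that a CCM is necessary thus stands in the IES case without Assumption \ref{ass:2}.
\end{remark}

\begin{remark}
We have $A=\partial f/\partial x$ when $u=0$ or $B$ is constant, and then \eqref{eq:correct} differs from \eqref{eq:printed} only by the transposition. The derivative of $p^\top Mp$ displayed in \cite{YWM} is in fact computed without that transposition, and the damping design in \cite[Section 4.1]{YWM} invokes detectability of the differential dynamics. An observer counterpart of (iii) is \cite[Theorem 2.9]{SANPRA}.
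\end{remark}

\section{Further Results}
\label{sec:4}

Two supplements show what remains of the claims that we had to change. In both, $M$ is the metric of Proposition \ref{prop:main}.

\subsection{Strictness in the Asymptotic Case}

The proof above uses only small times and small displacements. A local rate is therefore enough to restore the strict inequality.

\begin{corollary}
\label{cor:strict}
Let Assumption \ref{ass:1} hold. Suppose that for each $x\in\cale$ there is $\mu_x>0$ with the following property: for the target with $x_d(0)=x$ and $u_d\equiv0$, the inequality $\dot V\le-\mu_xV$ holds at $(x_d(t),\xi)$ for all $(\xi,t)$ near $(x,0)$ with $t\geq0$. Then $v^\top(\Lie_fM)v<0$ whenever $v\ne0$ and $v^\top MB=0$.

If Assumption \ref{ass:2} holds as well, then \eqref{eq:correct} is exponentially zero-state detectable, uniformly over the solutions of \eqref{eq:NL} that stay in a given compact set $\mathcal C\subset\cale$.
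\end{corollary}

\begin{proof}
For small $r$ and $t$, the point $(\xi_r(t),t)$ lies in the given neighborhood of $(x,0)$. The derivation of \eqref{eq:key} thus applies with $u=0$ and with $\mu_x$ in place of $\lambda$, which proves the first claim.

The set $\{(x,v):x\in\mathcal C,\ |v|=1,\ v^\top MB=0\}$ is compact, so \eqref{eq:ccm} holds on $\mathcal C$ with some rate $\mu>0$. By \eqref{eq:killing}, item (i) holds on $\mathcal C$ with the same rate, and the proof of (iii) applies.
\end{proof}

\subsection{The Dual System}

A version of C2 that keeps the transposition is also true, provided that the output is $B^\top q$ and time is reversed. It uses the dual metric $M^{-1}$ of \cite[Section III-B]{MANSLO}.

\begin{corollary}
Let Assumption \ref{ass:1} hold, and let $(x,u)$ solve \eqref{eq:NL} in $\cale$ on $[0,T]$ with $u$ continuous. If $\dot q=-A(x,u)^\top q$ and $B(x)^\top q\equiv0$, then
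$$
|q(0)|\le\sqrt{a_2/a_1}\,e^{-\lambda T/2}\,|q(T)|.
$$
\end{corollary}

\begin{proof}
The vector $v=M^{-1}q$ satisfies $v^\top MB=0$. By Proposition \ref{prop:main}(i),
$$
\frac{d}{dt}\big(q^\top M^{-1}q\big)=-v^\top\big(\dot M+A^\top M+MA\big)v\ge\lambda\,q^\top M^{-1}q .
$$
Integrate and use the bounds on $M$.
\end{proof}

\section{Examples}
\label{sec:5}

We now show that none of the three corrections can be dropped. In each example $\cale=\rea^n$, the system is forward complete for bounded inputs, and \cite[Assumption 1]{YWM} holds with one quadratic $V$ for all targets. We write $z=x-\xi$.

\subsection{Asymptotic Tracking Gives Neither Strictness nor Detectability}

We use the familiar cubic damping:
$$
\dot x_1=-x_1^3,\qquad \dot x_2=u,\qquad \alpha=u_d-(x_2-x_{d,2}).
$$
Every target solves its closed loop, and Assumption \ref{ass:2} holds. Since $x_1^2+x_1\xi_1+\xi_1^2\ge z_1^2/4$, the function $V=|z|^2$ satisfies
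$$
\dot V\le-\tfrac12z_1^4-2z_2^2<0\qquad(z\ne0).
$$
The closed loop is therefore IAS.

Both $f$ and $\partial f/\partial x$ vanish at the origin, so $\Lie_fM(0)=0$ for \emph{every} metric $M$. Choose $v\ne0$ with $v^\top M(0)B=0$. This vector violates the strict inequality in C1. Moreover, along $x\equiv0$, $u\equiv0$, the constant $p\equiv v$ solves both \eqref{eq:printed} and \eqref{eq:correct} with zero output. Neither system is detectable.

\subsection{The Killing Equations Can Fail without Assumption \ref{ass:2}}

Take the system
$$
\dot x_1=-x_1,\qquad \dot x_2=u_1+u_2\sin x_2,\qquad \dot x_3=u_2
$$
with the feedback
$$
\alpha_2=u_{d,2}-(x_3-x_{d,3}),\qquad
\alpha_1=u_{d,1}+u_{d,2}\sin x_{d,2}-\alpha_2\sin x_2-(x_2-x_{d,2}).
$$
The closed loop is $\dot x=\dot x_d-(x-x_d)$. Hence Assumption \ref{ass:1} holds with $V=|z|^2$ and $\lambda=2$.

Suppose that a positive definite $M$ satisfies \eqref{eq:killing} on some nonempty open set. As $B_1=e_2$, the first equation says that $\partial M/\partial x_2=0$. As $B_2=\col(0,\sin x_2,1)$, the $(2,2)$ entry of the second equation then reads
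$$
\frac{\partial m_{22}}{\partial x_3}+2m_{22}\cos x_2=0 .
$$
Differentiating in $x_2$ gives $m_{22}\sin x_2=0$ throughout the open set, which contradicts $m_{22}>0$. So \eqref{eq:killing} has no positive definite solution, even locally.

Here $K(x,u)$ is affine in $u$. The sublinear growth in Assumption \ref{ass:2} therefore cannot be relaxed to linear growth.

\subsection{The Transposed System Need Not Be Detectable}

Finally, let
$$
\dot x_1=x_2,\qquad \dot x_2=x_1\sin x_2+u,\qquad \alpha=u_d+\kappa(x)-\kappa(x_d),
$$
where $\kappa(x)=-x_1\sin x_2-x_1-x_2$. Every target solves its closed loop, and the difference of two closed-loop solutions obeys $\dot z_1=z_2$, $\dot z_2=-z_1-z_2$. The function $V=z_1^2+z_1z_2+z_2^2$ satisfies $\dot V=-V$. Both Assumptions \ref{ass:1} and \ref{ass:2} hold, with $\lambda=1$.

Let $M$ be \emph{any} metric satisfying \eqref{eq:ccm} with some rate $\mu>0$. Each point $(s,0)$ is an equilibrium for $u=0$. At this point put
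$$
J:=\frac{\partial f}{\partial x}=\begin{bmatrix}0&1\\0&s\end{bmatrix},\qquad
k(s):=\frac{m_{12}(s,0)}{m_{22}(s,0)},\qquad
v:=\begin{bmatrix}1\\-k(s)\end{bmatrix}.
$$
Then $Mv=\col(c,0)$ with $c=v^\top Mv>0$. In particular $v^\top MB=0$, and \eqref{eq:ccm} gives
$$
-2c\,k(s)=2v^\top MJv\le-\mu c .
$$
Thus $k(s)\ge\mu/2$ for all $s$. The continuous function $sk(s)$ vanishes at $s=0$ and tends to infinity with $s$, so it equals $1$ for some $s$. At that equilibrium $J^\top v=\col(0,1-sk(s))=0$, and $p\equiv v$ is a nonzero constant solution of \eqref{eq:printed} with zero output. No metric satisfies both C1 and C2 as printed.

\section{Concluding Remarks}
\label{sec:6}

Given a common smooth and quadratically bounded incremental Lyapunov function, the necessary conditions for universal tracking all follow from \eqref{eq:key}, which takes one limit and one time derivative to obtain. The examples show that the differences between Proposition \ref{prop:main} and \cite[Proposition 1]{YWM} come from the statement and not from the method of proof. We have not treated Lyapunov functions that depend on the target, nor the results of \cite{YWM} on dynamic extension and robust tracking.

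\begin{thebibliography}{9}

\bibitem{ANDetal}
V.~Andrieu, B.~Jayawardhana and L.~Praly, Transverse exponential stability and applications, \emph{IEEE Trans. on Automatic Control}, vol.~61, 2016. arXiv:1601.00508.

\bibitem{ANG}
D.~Angeli, A Lyapunov approach to incremental stability properties, \emph{IEEE Trans. on Automatic Control}, vol.~47, 2002.

\bibitem{FORSEP}
F.~Forni and R.~Sepulchre, A differential Lyapunov framework for contraction analysis, \emph{IEEE Trans. on Automatic Control}, vol.~59, 2014. arXiv:1208.2943.

\bibitem{KAWBES}
Y.~Kawano and B.~Besselink, Incremental versus differential approaches to exponential stability and passivity, \emph{IEEE Trans. on Automatic Control}, 2024.

\bibitem{LOHSLO}
W.~Lohmiller and J.-J.~E. Slotine, On contraction analysis for non-linear systems, \emph{Automatica}, vol.~34, 1998.

\bibitem{MANSLO}
I.~R. Manchester and J.-J.~E. Slotine, Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design, \emph{IEEE Trans. on Automatic Control}, vol.~62, 2017. arXiv:1503.03144.

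\bibitem{SANPRA}
R.~G. Sanfelice and L.~Praly, Convergence of nonlinear observers on $\rea^n$ with a Riemannian metric (Part I), \emph{IEEE Trans. on Automatic Control}, vol.~57, 2012. arXiv:1412.6730.

\bibitem{WUDUA}
D.~Wu and G.~Duan, Further geometric and Lyapunov characterizations of incrementally stable systems on Finsler manifolds, arXiv:2002.11444, 2020.

\bibitem{YWM}
B.~Yi, R.~Wang and I.~R. Manchester, On necessary conditions of tracking control for nonlinear systems via contraction analysis, \emph{59th IEEE Conf. on Decision and Control}, 2020. arXiv:2009.08662.

\end{thebibliography}

\end{document}
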